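# The Sharp Threshold for Mode Clustering in Markov Jump Systems with Undecodable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mode clustering problem of Du, Ozay and Balzano. The $n$ modes of a Markov jump system have known dynamics, the mode sequence is hidden, and the modes are to be grouped by their transition distributions. The existing guarantee needs an almost perfectly decoded mode sequence. At any fixed noise level, however, almost every mode is decoded wrongly when $n$ is large. We solve the problem in this regime for generic dynamics driven by $d$ white inputs. We determine the optimal number of misclustered modes and the sharp threshold for exact recovery, which has order $n^3\log n$. One polynomial-time algorithm attains both. The threshold is in general larger than the one for classifying each mode when all other labels are known, and the optimal error can jump from a power of $n$ to zero. For the single-input ARX model with a perturbed transition matrix, we also prove exact recovery from a trajectory of polynomial length.

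## 1 Introduction

A Markov jump system switches among several dynamical modes according to a Markov chain. Such a model may have very many modes, and it becomes much simpler if they fall into a few clusters with a common transition distribution. Du, Ozay and Balzano [1] asked how to find these clusters from one input–output trajectory. Their method decodes the active mode at each time and then clusters the empirical transition matrix.

Their guarantee needs a decoding mistake rate below $\pi_{\min}/2\le 1/(2n)$. But one noisy scalar output cannot identify one of $n$ modes, and at fixed noise the mistake rate of every decoder tends to one (Lemma 1). So for large systems, which are the ones worth reducing, it was unclear how much data clustering requires.

We answer this question, including the constant. Let $\kappa$ be the signal-to-noise ratio, $d$ the number of inputs, and $D^2\asymp1/n$ the cluster separation defined in Section 4. For a uniform stationary distribution, exact recovery becomes possible at trajectory length
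$$N^*=\frac{8n^2}{\kappa^2D^2}\ \max_{\ell=0,1,2,\dots}\Big(1+\frac1\kappa\Big)^{\ell}\log\frac{n}{d^{\ell}}. \tag{1}$$

The term $\ell=0$ is the length at which every mode can be classified given the labels of the others. The remaining terms come from collective errors. The information about a label is spread over harmonics of all degrees, and those of degree at most $\ell$ span only $O(d^\ell)$ dimensions. When more than $d^\ell$ modes are in doubt, many can be relabeled together so that their low-degree evidence cancels. Our algorithm starts from the high degrees and admits each lower degree once few enough labels are wrong.

### 1.1 Prior Work

The closest work is [1]. Its sequel [2] reduces a jump system whose parameters are given. For observed modes, Zhang and Wang [3] analyze spectral aggregation, and Sanders, Proutière and Yun [4] show that $n\log n$ is the critical length for block Markov chains. Kontorovich, Nadler and Weiss [5] estimate a hidden transition matrix from moments of known emissions, without decoding, and our first step uses that idea. Sharp limits are known for two hidden states, both for parameter estimation [6] and for recovering the state sequence [7]. We know of no sharp result for clustering a growing number of hidden states.

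In standard block models the exact recovery threshold equals the single-label threshold [8], in contrast with (1). Thresholds that maximize over types of error occur in pooled data problems [9].

Several of our tools are borrowed. Spectral initialization followed by refinement is used in [4], and multistage interference cancellation comes from multiuser detection [10]. The splitting of random kernel matrices by harmonic degree is as in [11]. Lemma 7(c) is a restricted isometry bound of the type proved in [12], and our rounding step follows Beck and Fiala [13].

## 2 Problem Formulation

### 2.1 Notation

Distributions on $[n]$ are row vectors. For $c\in\mathbb R^n$ and $S\subset[n]$, let $c(S)=\sum_{i\in S}c_i$, and let $c1_S$ be $c$ with its entries outside $S$ set to zero. The norm $\|\cdot\|$ is the Euclidean or operator norm. Limits are taken as $n\to\infty$. "With high probability" (w.h.p.) means probability $1-o(1)$, and "overwhelming probability" means $1-n^{-\omega(1)}$.

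### 2.2 Preliminaries

We use the regression form of the model in [1]:
$$y_t=w_{X_t}^\top\phi_t+n_t,\qquad t=0,\dots,N. \tag{2}$$
Here $X_t$ is a stationary Markov chain on $[n]$ with transition matrix $P$ and stationary distribution $\pi$. The matrix is *$r$-aggregatable*: there are labels $\sigma:[n]\to[r]$ and distributions $p_1,\dots,p_r$ with $P(i,:)=p_{\sigma(i)}$. Write $\Omega_a=\sigma^{-1}(a)$. Fix constants $r\ge2$, $C_0>1$, $\kappa>0$ and $\gamma\in(0,1)$.

**(A1)** All entries of $P$ lie in $[1/(C_0n),\,C_0/n]$. Also $|\Omega_a|\ge n/C_0$, and $\|p_a-p_b\|^2\ge1/(C_0n)$ for $a\ne b$.

**(A2)** The $w_j$ are independent and uniform on the unit sphere of $\mathbb R^d$, with $n^\gamma\le d\le n^{1/\gamma}$.

**(A3)** The variables $\phi_t\sim\mathcal N(0,I_d)$ and $n_t\sim\mathcal N(0,1/\kappa)$ are all independent, and independent of $X$ and $W=(w_j)_j$.

Thus (A3) describes a system with $d$ white inputs. Theorem 5 treats the lagged regressors of [1].

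### 2.3 Problem Formulation

We know $W,\kappa,r$ and observe $z_t=(\phi_t,y_t)$. The labels and the rows $p_a$ are unknown. Let $\operatorname{err}(\hat\sigma)$ be the number of wrong labels of an estimate $\hat\sigma$, minimized over renamings of the clusters. Probabilities include the draw of $W$.

**Lemma 1.** *Every estimator of $X_t$ is correct with probability $O(\sqrt{\log n}/n)$, even if it is given $P$ and all the other modes.*

## 3 Our Approach

Put $\rho^2=\kappa/(1+\kappa)$, so that $\rho y_t$ is standard normal. Let $\mathrm{He}_k$ be the Hermite polynomial of degree $k$ and unit Gaussian norm. Let $Q_k$ be the Gegenbauer polynomial for dimension $d$, with $Q_k(1)=1$. Let $d_k\sim d^k/k!$ be the dimension of the spherical harmonics of degree $k$, and $c_k^2=d_k/\mathbb E\|\phi\|^{2k}$. Fix a large integer $K\ge 8/\gamma$. For $1\le k\le K$ define
$$\psi_{k,i}(z)=c_k\,\mathrm{He}_k(\rho y)\,\|\phi\|^kQ_k\Big(\frac{w_i^\top\phi}{\|\phi\|}\Big),\qquad G_k(i,j)=Q_k(w_i^\top w_j),$$
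$$\beta_k=c_k\sqrt{k!}\,\rho^k\sim\rho^k,\qquad \kappa_\ell=\sum_{k=\ell+1}^K\beta_k^2\sim\kappa(\rho^{2\ell}-\rho^{2K}).$$

Let $\mathbb E_0$ and $\|\cdot\|_0$ be the expectation and $L^2$ norm under the reference law, in which the $(\phi_t,\rho y_t)$ are independent standard Gaussian vectors. Let $\mathcal H$ be the span of the $\psi_{k,i}$. Let $\Psi_t$ list an orthonormal basis of $\mathcal H$ evaluated at each of $z_{t+1},\dots,z_{t+K}$. By Lemma 6, such a basis can be computed from the $G_k$.

**Algorithm 1 (Mode clustering by descending degree).**

1. Use the first $N_0=\lfloor N/\sqrt{\log n}\rfloor$ observations. Let $\hat\pi_i$ be the average of $\psi_{K,i}(z_t)/\beta_K$. Let $\widehat M(i,:)$ be the average of $\psi_{K,i}(z_t)\Psi_t/(\beta_K\hat\pi_i)$ over disjoint windows of length $K+1$.
2. Truncate the SVD of $\widehat M$ to rank $r$ and apply a constant-factor k-means algorithm [14] to the rows. This gives labels $\hat\sigma$. Let $\Pi$ be the projection onto the span of the centers.
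3. On the remaining observations, let $Y_{k,i}$ be the average of $\psi_{k,i}(z_t)\Pi\Psi_t/\beta_k$.
4. Let $\ell_0=\lceil2\log n/\log d\rceil$. For each level $\ell=\ell_0,\ell_0-1,\dots,0$, repeat the following update $\lceil2\log_2n\rceil$ times:
$$\hat\nu_a=\frac{\sum_{\hat\sigma(i)=a}Y_{K,i}}{\sum_{\hat\sigma(i)=a}\hat\pi_i},\qquad \hat\tau_j=\hat\pi_j\hat\nu_{\hat\sigma(j)},$$
$$T_i=\sum_{k=\ell+1}^K\frac{\beta_k^2}{\kappa_\ell}\Big(Y_{k,i}-\sum_{j\ne i}G_k(i,j)\hat\tau_j\Big),\qquad \hat\sigma(i)\leftarrow\arg\min_a\|T_i-\hat\pi_i\hat\nu_a\|.$$
If level $\ell$ ends with more than $d^{\ell+1}/4$ labels changed, undo that level.

The algorithm runs in polynomial time and never estimates any $X_t$.

## 4 Theoretical Guarantees

### 4.1 Relevant Definitions

**Definition 1 (Separation).** $D^2=\min_{a\ne b}\sum_{s\ge0}\|(p_a-p_b)P^s\|^2$.

All lags appear because the intermediate modes are hidden. By (A1) and Doeblin's argument, there is $\theta<1$ such that
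$$\|vP^s\|_\infty\le C\theta^s\|v\|_\infty\quad\text{whenever } v([n])=0. \tag{3}$$
Hence $D^2\asymp1/n$.

**Definition 2 (Error profile).** Let
$$J_i=\frac{N\kappa^2\pi_i^2D^2}{8},\qquad E_\ell(N)=\sum_{i=1}^n\exp(-\rho^{2\ell}J_i),$$
$$\mathcal E(N)=\max\{E_\ell(N):\ \ell\ge0,\ E_\ell(N)>d^\ell\},$$
with $\mathcal E(N)=0$ if no $\ell$ qualifies. Let $N^*$ be the least real $N$ with $\mathcal E(N)=0$.

The function $\mathcal E$ is nonincreasing, and $N^*\asymp n^3\log n$. For uniform $\pi$, $N^*$ is given by (1).

### 4.2 Main Results

In Theorems 2 and 3 and Corollary 4, assume (A1)–(A3), let $N\asymp n^3\log n$, and fix $\epsilon\in(0,1)$.

**Theorem 2.** *If $K$ is a large enough constant, Algorithm 1 satisfies $\operatorname{err}(\hat\sigma)\le\mathcal E((1-\epsilon)N)$ w.h.p.*

**Theorem 3.** *For every $P$ there is a prior on $r$-aggregatable matrices $P'$, independent of $W$, under which every estimator satisfies $\operatorname{err}(\hat\sigma)\ge\mathcal E((1+\epsilon)N)$ w.h.p. Every $P'$ in its support has stationary distribution $\pi$, rows $p_a'=(1+o(1))p_a$ entrywise, separation $(1+o(1))D$, and labels that differ from $\sigma$ on $o(n)$ modes.*

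The matrices in this prior have the same profile as $P$, up to a factor $1+o(1)$ in $N$. So the two bounds match around every instance.

**Corollary 4.** *If $N\ge(1+\epsilon)N^*$, Algorithm 1 recovers the partition exactly w.h.p. If $N\le(1-\epsilon)N^*$, every estimator fails to do so w.h.p. under the prior of Theorem 3.*

The corollary follows by applying the theorems with $\epsilon/2$. Our last result concerns the single-input ARX model of [1], including its perturbation $\Delta$.

**Theorem 5.** *Consider the stationary system*
$$y_t=\sum_{i=1}^{n_a}a_i(X_t)y_{t-i}+w_{X_t}^\top(u_{t-1},\dots,u_{t-d})^\top+n_t,$$
*with white input $u_t\sim\mathcal N(0,1)$, noise as in (A3), $W$ as in (A2), and $n_a\le n^{1/\gamma}$. Assume $\sum_i|a_i(j)|\le1-1/C_0$ for all $j$. Let $P=\bar P+\Delta$, where $\bar P$ is $r$-aggregatable and satisfies (A1), $P$ satisfies the entry bounds of (A1), and $\max_i\|\Delta(i,:)\|=o(n^{-1/2})$.*

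*Then, for each fixed $\epsilon>0$, a polynomial-time algorithm recovers the partition of $\bar P$ exactly w.h.p. from $n^{3+\epsilon}(n_a+d)$ observations. It does not need the coefficients $a_i(j)$.*

## 5 Example

Take two equal clusters, with $P(i,j)=(1+\lambda)/n$ inside a cluster and $(1-\lambda)/n$ across, where $0<\lambda<1$. Then $D^2=4\lambda^2/(n(1-\lambda^2))$, and the term $\ell=0$ in (1) is
$$N_{\rm loc}=\frac{2(1-\lambda^2)}{\kappa^2\lambda^2}\,n^3\log n.$$
For $N\ge(1+\epsilon)N_{\rm loc}$, the proof of Theorem 2 shows that a level-0 update started from the true labels makes no mistake w.h.p. However, $N^*=N_{\rm loc}$ only when $d\ge n^{1/(1+\kappa)}$.

Let $\kappa=1$, $d=n^{1/4}$ and $N=xN_{\rm loc}$. The optimal number of errors is $n^{1-x/8+o(1)}$ for $x<2$ and zero for $x>2$, so it drops from $n^{3/4}$ directly to zero. For $d=n^{1/10}$, the threshold is $51.2\,N_{\rm loc}$.

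## 6 Conclusions & Future Work

Mode clustering does not require mode decoding. At fixed noise its critical length has order $n^3\log n$, and the exact threshold is reached in polynomial time.

The sharp results are asymptotic, and they assume generic dynamics, independent regressors and $\Delta=0$. For lagged regressors we proved only an upper bound. Three problems remain open: (i) the sharp threshold for ARX models; (ii) the effect of $\Delta$ on the constant; (iii) the case $d=n^{o(1)}$.

## A Technical Lemmas

Besides textbook inequalities, we use the following three results.

- **Hypercontractivity.** For $q\ge2$, $\|F\|_{L^q}\le(q-1)^{k/2}\|F\|_{L^2}$ holds for Gaussian polynomials of degree $k$, and for spherical harmonics of degree $k$ [15].
- **Matrix Freedman inequality** [16]. Suppose an $n_1\times n_2$ matrix martingale starts at zero, has increments of norm at most $R$, and has both predictable variations of norm at most $v$. Then its norm exceeds $x$ with probability at most $(n_1+n_2)\exp(-x^2/(2v+2Rx/3))$.
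- **Martingale coupling** [17, Corollary 2.2]. Let $\xi=\sum_t\xi_t$ be a sum of martingale differences in dimension at most $n$, with conditional covariances $V_t$. Let $\Sigma=\sum_t\mathbb EV_t$, and let $\xi'_t$ be conditionally $\mathcal N(0,V_t)$. Put $\beta=\sum_t\mathbb E[\|\xi_t\|^2\|\xi_t\|_\infty+\|\xi_t'\|^2\|\xi_t'\|_\infty]$. Then there is $\Gamma\sim\mathcal N(0,\Sigma)$ with
$$\mathbb P(\|\xi-\Gamma\|_\infty>1)\le C(\beta\log n)^{1/3}+C\Big(\mathbb E\Big\|\sum_tV_t-\Sigma\Big\|\log n\Big)^{1/3}.\tag{4}$$

### A.1 Lemmas on Harmonic Features

Let $h_j$ be the density of $z_t$ given $X_t=j$, relative to the reference law. For $c\in\mathbb R^n$, put $h_c=\sum_jc_jh_j$ and $\psi_c=\sum_{k\le K}\beta_k\sum_jc_j\psi_{k,j}$.

**Lemma 6.** *We have*
$$\mathbb E_0h_ih_j=\frac1{1-\rho^2w_i^\top w_j},\qquad \mathbb E_0\psi_{k,i}\psi_{l,j}=1_{k=l}\,G_k(i,j),\qquad \mathbb E_0h_j\psi_{k,i}=\beta_kG_k(i,j).$$
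*In particular, $\psi_c$ is the orthogonal projection of $h_c$ onto $\mathcal H$.*

**Proof.** The first identity follows from Mehler's formula $h_j=\sum_{k\ge0}\rho^k\mathrm{He}_k(\rho y)\mathrm{He}_k(w_j^\top\phi)$. The second follows from the addition formula for spherical harmonics.

For the third, $H(\phi)=\|\phi\|^kQ_k(w_i^\top\phi/\|\phi\|)$ is harmonic and homogeneous, so $\mathbb EH(\phi+sw_j)=s^kH(w_j)$. The Hermite generating function turns this into $\mathbb E[H(\phi)\mathrm{He}_k(w_j^\top\phi)]=\sqrt{k!}\,G_k(i,j)$. Now apply Mehler's formula. ∎

**Lemma 7.** *Fix $\delta>0$ and a bounded number of deterministic vectors $c$. W.h.p., for all $k\le K$:*

*(a) $|G_k(i,j)|\le n^{o(1)}d^{-k/2}$ for $i\ne j$.*

*(b) $c^\top G_kc=(1+o(1))\|c\|^2$ and $\|(G_k-I)c\|_\infty\le n^{o(1)}d^{-k/2}\|c\|$.*

*(c) All principal submatrices of $G_k-I$ of size at most $n^{-\delta}d^k$ have norm $o(1)$.*

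**Proof.** By the addition formula, $G_k(i,j)=\langle x_i,x_j\rangle$ for independent centered unit vectors $x_i$. For fixed $u$, $\langle x_i,u\rangle$ is a spherical harmonic in $w_i$ with mean square $\|u\|^2/d_k$. Hypercontractivity gives
$$\mathbb P(|\langle x_i,u\rangle|>\upsilon\|u\|)\le n^{-20},\qquad \upsilon=C(\log n)^kd^{-k/2}. \tag{5}$$
This proves (a). For (b), $c^\top(G_k-I)c$ is centered with variance at most $2\|c\|^4/d_k$. Then apply (5) with $u=\sum_{j\ne i}c_jx_j$.

For (c), put $x_T=\sum_{j\in T}x_j$. W.h.p., for every $T$, at most $|T|/2$ indices $i\notin T$ satisfy $|\langle x_i,x_T\rangle|>\upsilon\|x_T\|$. Indeed, the failure probability is at most $\sum_{t\ge1}n^tn^{-19t/2}$.

Let $s=n^{-\delta}d^k$, and let $\lambda$ be the largest norm in question. For disjoint $S,T$ with $|T|\le|S|\le s$, separating the exceptional indices $S'\subset S$ gives
$$|\langle x_S,x_T\rangle|\le\upsilon|S|\sqrt{(1+\lambda)|T|}+|\langle x_T,x_{S'}\rangle|,\qquad |S'|\le|T|/2.$$
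Iterating yields $|1_S^\top(G_k-I)1_T|\le C\upsilon\sqrt{(1+\lambda)s|S||T|}$. This extends to overlapping sets, because $1_S^\top(G_k-I)1_T=4\mathbb E\langle x_{S\cap R},x_{T\setminus R}\rangle$ for a uniformly random set $R$.

Decomposing into level sets writes any $s$-sparse unit vector as a combination of vectors $\pm1_S/\sqrt{|S|}$, $|S|\le s$, with total weight $O(\sqrt{\log n})$. Hence $\lambda\le C\upsilon\sqrt{(1+\lambda)s}\,\log n$, which forces $\lambda=o(1)$. ∎

Let $\mathcal W$ be the event on which (a) holds and (b) holds for $c=\pi$. On $\mathcal W$, all entries of $G_K-I$ are at most $n^{-4+o(1)}$ in absolute value.

### A.2 Lemmas on Markov Chain Concentration

**Lemma 8.** *Fix $W\in\mathcal W$.*

*(a) Let $F$ be a polynomial of bounded degree in a bounded number of consecutive observations. Given all earlier modes and observations, its mean is $\mathbb E_0F+O(n^{-c}\|F\|_0)$ and its mean square is $(1+O(n^{-c}))\|F\|_0^2$. Also $|F|\le n^{o(1)}\|F\|_0$ with overwhelming probability.*

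*(b) Let $F$ be a function of $n^{o(1)}$ consecutive pairs $(X_t,z_t)$, with $|F|\le M$. With overwhelming probability, and from any initial mode, its average over $N'\le n^4$ steps is within $Mn^{o(1)}/\sqrt{N'}$ of its stationary mean.*

*(c) Let $F_t\in[0,M]$ be adapted to a filtration, with $\mathbb E[F_t\mid\mathcal F_{t-s-1}]\le a$. Then for $\lambda>0$,*
$$\log\mathbb E\exp\Big(\lambda\sum_{t=0}^NF_t\Big)\le(N+1)\,a\,\frac{e^{\lambda M(s+1)}-1}{M(s+1)}.$$

**Proof.** (a) The conditional density of the window has squared norm $\mathbb E\prod_s(1-\rho^2w_{X_s}^\top w_{X'_s})^{-1}$, where $X,X'$ are independent copies of the mode path. Each factor is $1+O(n^{-c})$ unless $X_s=X'_s$. That event has conditional probability $O(1/n)$, and the factor is then $1+\kappa$. So the density is within $O(n^{-c})$ of $1$ in $\|\cdot\|_0$, for some $c>0$. Apply Cauchy–Schwarz and hypercontractivity.

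(b) Split the sum into $n^{o(1)}$ subsequences whose windows are $\log^2n$ apart. By Doeblin coupling, each agrees with an independent sequence with overwhelming probability. Apply Hoeffding's inequality.

(c) Apply Hölder's inequality over the residue classes modulo $s+1$. In each class, condition successively and use $e^{uF}\le1+F(e^{uM}-1)/M$. ∎

In concentration arguments we truncate polynomials at the level given in (a). Since $\|h_j\|_0$ is bounded, this changes probabilities and moments by $n^{-\omega(1)}$, also conditionally on the modes. We do so without further comment.

**Lemma 9.** *Fix $W\in\mathcal W$, and let $f,S_1,\dots,S_K\in\mathcal H$ satisfy $\|f\|_0^2=\sum_s\|S_s\|_0^2=1$. Average $f(z_t)\sum_sS_s(z_{t+s})$ over $(1-o(1))N$ steps, from any initial mode. Uniformly in $1\le x\le\log n$, the average exceeds its stationary mean by $x/\sqrt N$ with probability at most $e^{-(1-o(1))x^2/2}+n^{-\omega(1)}$.*

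**Proof.** Up to negligible boundary terms, the sum is $\sum_tF_t$ with $F_t=\sum_sf(z_{t-s})S_s(z_t)$. Elements of $\mathcal H$ are centered under the reference law, so $\|F_t\|_0=1$.

Condition $F_t$ on all modes and observations before time $t$. By Lemma 8(a) applied to the $S_s$, the conditional mean is $O(n^{-c})$. By Lemma 8(b), the average of these conditional means is within $o(N^{-1/2})$ of the stationary mean. What remains is a martingale with increments $n^{o(1)}$. By Lemma 8(a,b), its predictable variation is at most $(1+o(1))N$ with overwhelming probability. Apply Freedman's inequality. ∎

### A.3 A Lemma on Likelihood Ratios

Let $\|F\|_\pi^2=\mathbb E_0[F^2h_\pi]$. For $c\in\mathbb R^n$, put
$$|c|=n\|c\|_\infty,\qquad R_c=h_c/h_\pi,\qquad c^\circ=c-c([n])\pi,\qquad R_c^\circ=R_{c^\circ}=R_c-c([n]).$$
By (A1), $|R_c|\le C|c|$ pointwise.

**Lemma 10.** *Let $c$ be deterministic and supported on $s$ modes, with $|c|\le1$. Then*
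$$\mathbb E_W\big[1_{\mathcal W}\|R_c^\circ-\psi_{c^\circ}\|_\pi^2\big]\le(C\rho^{2K}+o(1))\,s/n^2,$$
*where $C$ does not depend on $K$. If $s=o(n)$, the same holds with $\psi_c$ in place of $\psi_{c^\circ}$.*

**Proof.** Write $\psi=\psi_{c^\circ}$. Note that $\|c^\circ\|^2\le Cs/n^2$ and $\|c^\circ\|_1\le2s/n$. Treating $h_\pi\ge1/2$ and $h_\pi<1/2$ separately gives
$$(R_c^\circ-\psi)^2h_\pi\le4(h_{c^\circ}-\psi)^2+2\psi^2|h_\pi-1|+C\sum_j|c_j^\circ|\,h_j1\{h_\pi<1/2\}.$$

Since $c^\circ$ sums to zero and the $w_j$ are i.i.d., the first term has mean at most $4\|c^\circ\|^2(\kappa-\kappa_0)$. Here $\kappa-\kappa_0=\kappa\rho^{2K}+o(1)$. On $\mathcal W$ we have $\|h_\pi-1\|_0=o(1)$, so by hypercontractivity the second term contributes $o(\|c^\circ\|^2)$.

For the third term it suffices to show that $\mathbb E_W\mathbb E_0[h_j1\{h_\pi<1/2\}]=o(1/n)$. We may restrict to the region where $|\rho y|\le\log n$ and $|\|\phi\|^2-d|\le\sqrt d\log n$, since it has overwhelming probability under each $h_j$. In this region $\bar h:=\mathbb E_Wh_j=1+o(1)$ uniformly. Indeed, the density of $w^\top\phi$ is $1+o(1)$ times the standard normal density on $[-C\log n,C\log n]$, and $h_j=o(1)$ when $w_j^\top\phi$ is outside this interval.

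A Gaussian integral shows that $\mathbb E_0h_j^q<\infty$ for $q<1+1/\rho$. Fix such a $q>2$. The event $h_\pi<1/2$ forces $|\sum_{i\ne j}\pi_i(h_i-\bar h)|>1/4$, and this sum is independent of $h_j$ given $z$. The Marcinkiewicz–Zygmund inequality bounds the expectation by $Cn^{-q/2}=o(1/n)$.

Finally, $\|\psi_c-\psi_{c^\circ}\|_\pi^2\le Cs^2/n^3$ on $\mathcal W$, which gives the last claim. ∎

## B Proofs for Main Theorems

### B.1 Proof for Lemma 1

Given the other modes and observations, each value of $X_t$ has probability at most $C/n$. Let $g$ be the noise density. The success probability is at most
$$\frac Cn\,\mathbb E\int\max_jg(y-w_j^\top\phi)\,dy\le\frac Cn\Big(1+C\,\mathbb E\max_j|w_j^\top\phi|\Big)=O\Big(\frac{\sqrt{\log n}}n\Big).\qquad∎$$

### B.2 Proof for Theorem 2

Fix $W$ for which Lemma 7 holds for the deterministic vectors used below. In this proof, constants may depend on $K$.

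**Step 1: Initialization.** Let $\mu_a=\mathbb E[\Psi_t\mid X_t\in\Omega_a]$. Its $s$th block lists the coordinates of $\psi_{p_aP^{s-1}}$. By Lemma 7(b),
$$\|\mu_a\|^2=O(1/n),\qquad\|\mu_a-\mu_b\|^2=(1+o(1))\,\kappa_0\sum_{s<K}\|(p_a-p_b)P^s\|^2. \tag{6}$$
By Lemmas 6 and 8, each fixed vector $c$ satisfies, with overwhelming probability,
$$|\langle c,\hat\pi-\pi\rangle|\le n^{-3/2+o(1)}\|c\|. \tag{7}$$

Let $A_t=(\psi_{K,i}(z_t)/\beta_K)_i$, and let $\widehat F$ be the average of $A_t\Psi_t^\top$ over the disjoint windows. Its mean is $G_K\operatorname{diag}(\pi)M$, where $M(i,:)=\mu_{\sigma(i)}$. The matrix $\mathbb E[\widehat F\mid X]$ averages matrices of Frobenius norm $O(1)$ whose covariances decay geometrically. So it is within $O_P(N_0^{-1/2})$ of that mean.

Given $X$, the windows are independent. Gaussian symmetrization and a net of the two unit spheres give
$$\mathbb E\big\|\widehat F-\mathbb E[\widehat F\mid X]\big\|\le\frac{C\sqrt n}{N_0}\,\mathbb E\Big\|\sum_t(A_t\otimes\Psi_t)(A_t\otimes\Psi_t)^\top\Big\|^{1/2}.$$
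The summands on the right have norm at most $n^{2+o(1)}$. By Lemma 8(a), their means given the earlier windows are $\preceq CI$. The matrix Freedman inequality bounds the sum by $O(N_0)$. Thus $\|\widehat F-\mathbb E\widehat F\|=O_P(\sqrt{n/N_0})=o_P(1/n)$, and $\|\widehat M-M\|=o(1)$ w.h.p.

The rank-$r$ truncation and its k-means fit are therefore within $o(1)$ of $M$ in Frobenius norm. The rows $\mu_a$ are at least $c/\sqrt n$ apart, and each occurs at least $n/C_0$ times. So, after renaming, the centers are within $o(n^{-1/2})$ of the $\mu_a$, and $o(n)$ labels are wrong. In particular, $\nu_a:=\Pi\mu_a=\mu_a+o(n^{-1/2})$.

**Step 2: Noise.** Condition on the first part of the trajectory, and put $\tau_j=\pi_j\nu_{\sigma(j)}$. By Lemma 6, $Y_{k,i}$ has stationary mean $(G_k\tau)_i$. Let $Z_{k,i}=Y_{k,i}-(G_k\tau)_i$. These vectors lie in a fixed space of dimension at most $r$. So Lemma 9 gives, w.h.p.,
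$$\max_{k,i}\|Z_{k,i}\|=O(n^{-3/2}),\qquad\Big\|\sum_{i\in\Omega_a}Z_{K,i}\Big\|=O(1/n). \tag{8}$$
At level $\ell$,
$$T_i=\tau_i+Z_i^\ell+\sum_{k>\ell}\frac{\beta_k^2}{\kappa_\ell}\big((G_k-I)(\tau-\hat\tau)\big)_i,\qquad Z_i^\ell=\sum_{k>\ell}\frac{\beta_k^2}{\kappa_\ell}Z_{k,i}. \tag{9}$$

Call $i\in\Omega_a$ *bad at level $\ell$* if $\langle Z_i^\ell,\nu_b-\nu_a\rangle\ge(\frac12-\eta)\pi_i\|\nu_b-\nu_a\|^2$ for some $b\neq a$. Apply Lemma 9 with $f=\kappa_\ell^{-1/2}\sum_{k>\ell}\beta_k\psi_{k,i}$, and use (6) and (3). For small $\eta$ and large $K$, mode $i$ is bad with probability at most $r\exp(-(1-\epsilon/2)\rho^{2\ell}J_i)$.

Put $E'_\ell=E_\ell((1-\epsilon)N)$, and let $b_\ell$ count the bad modes. Since $\rho^{2\ell}J_i\asymp\log n$, Markov's inequality gives $\delta>0$ such that w.h.p.
$$b_\ell\le n^{-\delta}E'_\ell\qquad(0\le\ell\le\ell_0). \tag{10}$$

**Step 3: One update.** Suppose that $m=o(n)$ labels are wrong and $m\le2n^{-\delta}d^{\ell+1}$. We claim that at most $b_\ell+m/2$ are wrong after an update at level $\ell$.

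By (7) and (8), $\|\hat\nu_a-\nu_a\|\le Cn^{-1/2}(m/n+n^{-1/2+o(1)})$. Write
$$\tau_j-\hat\tau_j=\pi_j(\nu_{\sigma(j)}-\hat\nu_{\sigma(j)})+(\pi_j-\hat\pi_j)\hat\nu_{\sigma(j)}+\hat\pi_j(\hat\nu_{\sigma(j)}-\hat\nu_{\hat\sigma(j)}),$$
and apply $G_k-I$, for $k>\ell$, to each term.

- For the first term, use Lemma 7(b) with $c=\pi1_{\Omega_a}$. Every entry is at most $n^{-3/2+o(1)}(m/\sqrt{nd^k}+d^{-k/2})=o(n^{-3/2})$.
- For the second, use (7) with $c$ a row of $G_k-I$ restricted to $\Omega_a$. By Lemma 7(a), every entry is $o(n^{-3/2})$.
- The third term is supported on $m$ modes and has entries $O(n^{-3/2})$. By Lemma 7(c), its image has squared norm $o(mn^{-3})$ on any $m$ coordinates. So for fixed $\eta'>0$, at most $m/2$ modes receive a contribution above $\eta'n^{-3/2}$ in (9).

Also $\hat\pi_i\hat\nu_a=\pi_i\nu_a+o(n^{-3/2})$. If $\eta'$ is small relative to $\eta$, every mode that is neither bad nor among these $m/2$ is labeled correctly. This proves the claim.

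**Step 4: Descent.** Let $\ell_*$ be the largest $\ell$ with $E'_\ell>d^\ell$, or $0$ if there is none. For $\ell\ge\ell_*$ we have $E'_\ell\le E'_{\ell+1}\le d^{\ell+1}$. By (10), Step 3 and downward induction, each level $\ell\ge\ell_*$ ends with at most $2b_\ell$ errors. It changes at most $4n^{-\delta}d^{\ell+1}$ labels, so it is not undone.

If $\mathcal E((1-\epsilon)N)=0$, the final error is at most $2n^{-\delta}<1$. Otherwise, the levels below $\ell_*$ change at most $d^{\ell_*}/2$ labels in total. The final error is then at most $2n^{-\delta}E'_{\ell_*}+d^{\ell_*}/2\le E'_{\ell_*}=\mathcal E((1-\epsilon)N)$. ∎

### B.3 Proof for Theorem 3

**Step 1: The prior.** We may assume $\mathcal E:=\mathcal E((1+\epsilon)N)>0$. Let it be attained at $\ell_1$. Group the modes by $\lfloor J_i\rfloor$. There are $O(\log n)$ groups, so one group $I_0$, with $J_i=J+O(1)$ and $\pi_i\sim\pi_*$, satisfies
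$$|I_0|\exp(-(1+\epsilon)\rho^{2\ell_1}J)\ge c\,\mathcal E/\log n.$$
Fix a small $\delta<\gamma/4$. Consecutive powers of $d$ differ by a factor of at least $n^\gamma$. So one of $m=\lceil n^\delta\mathcal E\rceil$ and $m=\lceil n^{3\delta}\mathcal E\rceil$ satisfies, for some $\ell\ge\ell_1$,
$$n^{\delta/2}d^\ell\le m\le n^{-\delta/2}d^{\ell+1}. \tag{11}$$

Name the clusters so that the pair $1,2$ attains $D$. Fix $\lceil|I_0|/\log n\rceil$ modes of $I_0$ and relabel each as $1$ or $2$ by a fair coin. For the resulting labels $\sigma'$, set
$$P'(i,:)=p_{\sigma'(i)}+\pi-\sum_j\pi_jp_{\sigma'(j)}.$$
Then $\pi P'=\pi$, the common shift of the rows is $o(1/n)$ entrywise, and $\|P'-P\|_F=o(1)$. Together with (3), this gives the properties stated in the theorem.

Let $I$ be the set of relabeled modes that received label $1$. For small $\delta$, w.h.p.
$$\log(|I|/m)\ge(1+\epsilon/2)\rho^{2\ell_1}J\ge(1+\epsilon/2)\rho^{2\ell}J. \tag{12}$$
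In particular, $m=o(n)$ and $\ell\le1/\gamma$.

Fix any such draw, rename its matrix $P$, and put $v=p_2-p_1$. Moving a set $A\subset I$ to cluster 2 gives another point of the prior,
$$P^A(i,:)=P(i,:)+(1\{i\in A\}-\pi(A))\,v.$$
Let $L_A$ be the likelihood ratio of $P^A$ to $P$. Steps 2–5 show that, for some $c>0$, w.h.p.
$$\max_{A\subset I}\log L_A\ge c\,m\log n. \tag{13}$$

This implies the theorem. The likelihood ratios of all labelings within Hamming distance $2\mathcal E$ of the truth have total mean at most $(n+1)^{2\mathcal E}=e^{o(m\log n)}$. By (13), this ball has posterior mass $o(1)$ w.h.p. Suppose an estimator has error at most $\mathcal E$ with probability $q$. By Jensen's inequality, it is within $\mathcal E$ of both the truth and an independent posterior draw with probability at least $q^2$. These two labelings agree on $n-o(n)$ modes, so their Hamming distance is then at most $2\mathcal E$. Hence $q=o(1)$.

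Below we fix a small $\eta>0$, then a large integer $H$, then a large $K$. The constants $C$ and $\theta<1$ may change from line to line, but do not depend on these three.

**Step 2: Sets whose low degrees cancel.** Let $\mathcal C$ be an Auerbach basis of $\operatorname{span}\{p_a\}$ for the norm $|\cdot|$. Its elements have norm one, and each vector $x$ in the span has coordinates bounded by $|x|$. Let $\psi_c^+$ be the part of $\psi_c$ with degrees $k>\ell$. Call $A\subset I$ *balanced* if $\big||A|-m\big|\le\eta m$ and
$$\|R^\circ_{c1_A}-\psi^+_{c1_A}\|_\pi^2\le\eta m/n^2\qquad(c\in\mathcal C). \tag{14}$$

*Claim.* Every fixed $B\subset I$ of size $Hm$ contains a balanced set, with probability at least $1-\eta$ over $W$.

To prove this, consider the vectors $f_i=n(R^\circ_{c1_{\{i\}}}-\psi^+_{c1_{\{i\}}})_{c\in\mathcal C}$ in the product Hilbert space with norm $\|\cdot\|_\pi$. Write $f_i=f_i'+f_i''$, where $f_i'=n(\psi_{c1_{\{i\}}}-\psi^+_{c1_{\{i\}}})_c$. The $f_i'$ have norm at most $C$, and they lie in a space of dimension $O(d^\ell)=o(m)$. By Lemma 10 and Markov's inequality, with probability at least $1-\eta$,
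$$\sum_{i\in B}\|f_i''\|^2\le\alpha^2m,\qquad\Big\|\sum_{i\in B}f_i\Big\|^2\le\frac{CHm}{\eta},\qquad\text{where }\alpha^2=\frac{CH\rho^{2K}}{\eta}.$$

The Gram matrix of the $f_i''$ then has at most $\alpha m$ eigenvalues above $\alpha$. Consider all $x\in[0,1]^B$ such that $x-\mathbf 1/H$ is orthogonal to $\mathbf 1$ and to the corresponding eigenvectors, and $\sum_i(x_i-1/H)f_i'=0$. This polytope is nonempty and is cut out of the cube by at most $2\alpha m$ equations. So a vertex $x$ has at most $2\alpha m$ fractional entries. Since $\|x-\mathbf 1/H\|^2\le\sum_ix_i=m$,
$$\Big\|\sum_ix_if_i\Big\|\le\sqrt{Cm/(\eta H)}+\sqrt{\alpha m}.$$
Independent unbiased rounding of the fractional entries adds an error of mean square at most $C\alpha m+2\alpha^2m$. It changes the size by at most $2\alpha m$. For large $H$ and then large $K$, some rounding is balanced. This proves the claim.

By Lemmas 7 and 10, outside a further set of $W$ of probability $\eta$, Lemma 7 holds for the vectors used below, and
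$$\|R^\circ_{c1_{\Omega_a}}-\psi_{(c1_{\Omega_a})^\circ}\|_\pi^2\le\eta/n\qquad(c\in\mathcal C,\ a\in[r]). \tag{15}$$
Fix such a $W$ and a balanced set $A$. Put $\zeta=\max_{c,a}|R^\circ_{c1_{\Omega_a}}|$ and $\chi=\max_c|R^\circ_{c1_A}|$, with $c$ ranging over $\mathcal C$. Both functions are bounded by $C$, and
$$\|\zeta\|_\pi^2\le C/n,\qquad\|\chi\|_\pi^2\le Cm/n^2,\qquad\|\chi(\zeta+\chi)\|_\pi^2\le C\eta m/n^2. \tag{16}$$
The first two bounds follow from (14), (15), (11) and Lemma 7(b,c). For the third, (14) lets us replace the factor $\chi$ by the polynomials $\psi^+_{c1_A}$. Each of these contributes at most $C\|(\psi^+_{c1_A})^2\|_\pi\|\zeta+\chi\|_\pi=o(m/n^2)$.

**Step 3: Linearizing the filter.** Let $b_t$ and $b_t'$ be the laws of $X_t$ given $z_0,\dots,z_{t-1}$, under $P$ and $P^A$ respectively. Both lie in $\operatorname{span}\{p_a\}$ and have entries of order $1/n$. They start at $\pi$ and satisfy $b_{t+1}=\Phi_t(b_t)$ and $b'_{t+1}=\Phi_t(b'_t)+\omega_tv$, where
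$$\Phi_t(b)=\sum_a\frac{R_{b1_{\Omega_a}}(z_t)}{R_b(z_t)}\,p_a,\qquad\omega_t=\frac{R_{b_t'1_A}(z_t)}{R_{b_t'}(z_t)}-\pi(A).$$
Write $e_t=b_t'-b_t$, $U_t=R^\circ_{\pi1_A}(z_t)$, $\zeta_t=\zeta(z_t)$ and $\chi_t=\chi(z_t)$. All denominators lie between positive constants. Expanding the quotients gives
$$|\Phi_t(\pi)-\pi|\le C\zeta_t,\qquad|\Phi_t(b_t')-\Phi_t(b_t)-e_tP|\le C\zeta_t|e_t|,$$
$$|\omega_t-U_t|\le C|b_t'-\pi|\,(\chi_t+m/n).$$

By Birkhoff's theorem, a positive matrix with bounded entry ratios strictly contracts Hilbert's projective metric. Multiplication by a positive diagonal matrix preserves this metric. So both filter updates are uniform contractions. The metric is equivalent to $|\cdot|$ on probability vectors with entries of order $1/n$. Hence
$$|b_t-\pi|+|b_t'-\pi|\le C\sum_{s\ge1}\theta^s(\zeta+\chi)_{t-s},\qquad|e_t|\le C\sum_{s\ge1}\theta^s(\chi_{t-s}+m/n),$$
where terms with negative time are omitted.

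Now $L_A=\prod_t(1+x_t)$ with $x_t=R_{e_t}(z_t)/R_{b_t}(z_t)$. Here $c\le1+x_t\le C$ and $\mathbb E_{t-1}x_t=0$, where $\mathbb E_{t-1}$ conditions on the past observations. Solving the recursion for $e_t$ with the help of (3) gives
$$\Big|x_t-\sum_{s\ge1}U_{t-s}R_{vP^{s-1}}(z_t)\Big|\le C\zeta_t\sum_{s,s'\ge1}\theta^{\max(s,s')}\Big(\chi_{t-s}+\frac mn\Big)(\zeta+\chi)_{t-s'}. \tag{17}$$

Define
$$g_{i,t}=\sum_{s=1}^{K}\psi^+_{\pi1_{\{i\}}}(z_{t-s})\,\psi_{vP^{s-1}}(z_t),\qquad x_t^0=\sum_{i\in A}g_{i,t},\qquad \varrho_t=x_t-x_t^0.$$
After truncation, $|g_{i,t}|\le n^{-3/2+o(1)}$ and $|x_t^0|\le n^{-1/2+o(1)}$. We claim that
$$\varrho_t^2\le C\sum_{s\ge1}\theta^sF_{s,t},\qquad0\le F_{s,t}\le C,\qquad\mathbb E_{t-s-1}F_{s,t}\le C\eta m/n^3, \tag{18}$$
where $F_{s,t}$ depends only on $z_{t-s},\dots,z_t$.

Each observation has conditional density at most $Ch_\pi$. So means of products at distinct times can be bounded factor by factor. There are three contributions to $\varrho_t$.

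- Each product on the right of (17) has mean square at most $C(\eta m/n^3+m^2/n^4)$, by (16).
- For $s\le K$, we replace $U$ and $R_{vP^{s-1}}$ by their polynomials. By (14), (15) and (3), this costs mean square $C\theta^{2s}\eta m/n^3$.
- Each term with $s>K$ is at most $C\theta^{s/2}\theta^{K/2}\chi_{t-s}\zeta_t$, and we may assume $\theta^K\le\eta$.

Cauchy–Schwarz now gives (18).

**Step 4: A uniform likelihood bound.** Put
$$\xi_i=\sum_t(g_{i,t}-\mathbb E_{t-1}g_{i,t}),\qquad V=N\pi_*^2\kappa_\ell\sum_{s<K}\|\psi_{vP^s}\|_0^2.$$
For large $K$, Lemma 7(b) gives $|V/(8\rho^{2\ell}J)-1|\le\eta$. Different lags in $g_{i,t}$ are orthogonal under the reference law. So by (11) and Lemmas 7(c) and 8(a), for $t\ge K$ and every $u$ supported on at most $4m$ modes of $I$,
$$N\,\mathbb E_{t-K-1}\Big(\sum_iu_ig_{i,t}\Big)^2=(1+o(1))V\|u\|^2. \tag{19}$$

Fix $\epsilon_1>0$. Since $x_t^0=o(1)$ and $1+x_t$ lies between positive constants, Taylor's theorem gives
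$$\log L_A\ge\sum_{i\in A}\xi_i-\Big(\frac12+\epsilon_1\Big)\sum_t(x_t^0)^2+\sum_t(\varrho_t-\mathbb E_{t-1}\varrho_t)-C_{\epsilon_1}\sum_t\varrho_t^2.$$
By (19) and Lemma 8(c) with $\lambda=\sqrt n$, we have $\sum_t(x_t^0)^2\le(1+3\eta)Vm$, except with probability $\exp(-\omega(m\log n))$.

Next apply Hölder's inequality over $s$ in (18), with weights proportional to $\theta^{s/2}$, and then Lemma 8(c). For each fixed $\lambda>0$, the exponential moments of $\lambda\sum_t\varrho_t^2$ and $\lambda\sum_t\mathbb E_{t-1}\varrho_t^2$ are at most $\exp(C_\lambda\eta m\log n)$. Since $|\varrho_t|\le C$, the exponential supermartingale and Cauchy–Schwarz give a bound of the same form for $-\lambda\sum_t(\varrho_t-\mathbb E_{t-1}\varrho_t)$.

Choose $\lambda$ large in terms of $\epsilon_1$, and then $\eta$ small. Each of the two remainder terms is then at least $-\epsilon_1m\log n$, except with probability $n^{-3m}$. There are at most $(n+1)^{2m}$ balanced sets. So w.h.p. all of them satisfy
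$$\log L_A\ge\sum_{i\in A}\xi_i-\frac{Vm}2-C\epsilon_1m\log n. \tag{20}$$

**Step 5: A balanced set with a large score.** Apply (4) to $\xi=(\xi_i)_{i\in I}$. Its increments have entries at most $n^{-3/2+o(1)}$, so $\beta\le Nn\cdot n^{-9/2+o(1)}=n^{-1/2+o(1)}$.

Each entry of $V_t$ is at most $n^{-3+o(1)}$. By filter contraction, it is within $n^{-\omega(1)}$ of a function of the last $\log^2n$ observations. Lemma 8(b) then gives $\mathbb E\|\sum_tV_t-\Sigma\|\le n\cdot n^{-3+o(1)}\sqrt N=n^{-1/2+o(1)}$. Hence $\|\xi-\Gamma\|_\infty\le1$ w.h.p., for a centered Gaussian vector $\Gamma$.

By Lemma 8(a), the centering in $\xi$ changes the second moments in (19) by a factor $1+o(1)$. So $\operatorname{Var}\langle u,\Gamma\rangle=(1+o(1))V\|u\|^2$ for every $4m$-sparse $u$.

Let $\mathcal A$ consist of the balanced sets and the empty set. Let $\Gamma'_i$, $i\in I$, be independent standard normal variables, independent of $W$. The Sudakov–Fernique inequality gives
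$$\mathbb E\max_{A\in\mathcal A}\sum_{i\in A}\Gamma_i\ge(1-o(1))\sqrt V\ \mathbb E\max_{A\in\mathcal A}\sum_{i\in A}\Gamma_i'.$$

Let $B$ index the $Hm$ largest $\Gamma_i'$. W.h.p. all of these exceed $(1-o(1))\sqrt{2\log(|I|/m)}$. The set $B$ is independent of $W$, so the claim in Step 2 applies. Thus, for $W$ outside a set of probability $\sqrt\eta$, $B$ contains a balanced set with conditional probability at least $1-\sqrt\eta$.

By Gaussian concentration, the maximum for $\Gamma$ fluctuates by $O_P(\sqrt{Vm})=o_P(m\log n)$. Using (12), for such $W$ we obtain w.h.p.
$$\max_{A\in\mathcal A}\sum_{i\in A}\xi_i\ge(1-C\sqrt\eta)\,m\sqrt{2V\log(|I|/m)}\ge(1-C\sqrt\eta)\sqrt{1+\epsilon/2}\ \frac{Vm}2.$$
Since $V\asymp\log n$, this and (20) give (13) for small $\epsilon_1$ and $\eta$, with $c$ independent of $\eta$. The excluded $W$ have probability $O(\sqrt\eta)+o(1)$, and $\eta$ is arbitrarily small. ∎

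### B.4 Proof for Theorem 5

Put $\phi_t=(u_{t-1},\dots,u_{t-d})^\top$ and $A_t(i)=y_t^K\,\mathrm{He}_K(w_i^\top\phi_t)/\sqrt{K!}$. Average $A_tA_{t+1}^\top$ over the first third and over the last third of the trajectory. Normalize the rows to sum to one, obtaining $\widehat P_1$ and $\widehat P_2$. Let $\Pi$ project onto the top $r$ right singular vectors of $\widehat P_1$. Apply k-means to the rows of $\widehat P_2\Pi$, and assign each row to its nearest center.

*Means.* By hypercontractivity, w.h.p. over $W$, the covariance of $w_i^\top\phi_t$ and $w_j^\top\phi_s$ is at most $\upsilon=n^{o(1)}d^{-1/2}$ in absolute value for all $(i,t)\ne(j,s)$. Given $X$, the system is Gaussian, and
$$y_t=\sum_{s\ge0}g_{t,s}\big(w_{X_{t-s}}^\top\phi_{t-s}+n_{t-s}\big),\qquad g_{t,0}=1,\qquad\sum_s|g_{t,s}|\le C_0.$$

Expand $\mathbb E[A_t(i)A_{t+1}(j)\mid X]$ by Wick's formula, in which Hermite factors have no self-pairings. If $X_t\ne i$, then $w_i^\top\phi_t$ has covariance $O(\upsilon)$ with each of $y_t$, $y_{t+1}$ and $w_j^\top\phi_{t+1}$. The expectation is then $O(\upsilon^K)$. The same holds if $X_{t+1}\ne j$.

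If $X_t=i$ and $X_{t+1}=j$, every pairing contributes $O(\upsilon)$ unless it joins all copies of $w_j^\top\phi_{t+1}$ to $y_{t+1}$, and hence all copies of $w_i^\top\phi_t$ to $y_t$. These pairings contribute $1+O(\upsilon)$ in total. Since $\upsilon^K\le n^{-4+o(1)}$, we have, uniformly in $i,j$,
$$\mathbb E[A_t(i)A_{t+1}(j)]=(1+o(1))\,\pi_iP(i,j).$$

*Fluctuations.* We have $\sum_{s>Ln_a}|g_{t,s}|\le C_0(1-1/C_0)^L$. The chain can be driven by i.i.d. variables that redraw it uniformly with probability $1/C_0$ at each step. So, up to errors $n^{-\omega(1)}$, each summand depends only on the last $(n_a+d)n^{o(1)}$ independent innovations. The two averages may therefore be treated as independent, and each splits into averages of $N'\ge n^{3+\epsilon/2}$ independent terms.

After truncation, $|y_t|$ and $|A_t(i)|$ are $n^{o(1)}$. The Hermite factors have Gram matrix $((w_i^\top w_j)^K)_{ij}=I+o(1)$ in operator norm. So the summands have norm and matrix variance at most $n^{1+o(1)}$. The matrix Freedman inequality gives operator-norm error $n^{o(1)}\sqrt{n/N'}=o(1/n)$.

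For a fixed unit vector $x$, the scalar $A_t(i)\langle A_{t+1},x\rangle$ is $n^{o(1)}$ after truncation. Its average has error $o(n^{-3/2})$ with overwhelming probability. Taking $x=\mathbf 1/\sqrt n$ shows that all row sums are $(1+o(1))\pi_i$.

*Conclusion.* Since $\|\Delta\|_F=o(1)$, we get $\|\widehat P_1-\bar P\|=o(1)$, and hence $\|\bar P(I-\Pi)\|=o(1)$. Each row $p_a$ of $\bar P$ occurs at least $n/C_0$ times, so $p_a\Pi=p_a+o(n^{-1/2})$.

Now let $x$ run over an orthonormal basis of the range of $\Pi$. Every row $\widehat P_2(i,:)\Pi$ is then within $o(n^{-1/2})$ of $p_{\sigma(i)}$. As in Step 1 of Section B.2, the k-means centers are within $o(n^{-1/2})$ of the $p_a$. So the nearest-center assignment is exact. ∎
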